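# On the Critical Condition Number for Strong Consistency of Recursive Stochastic Newton-Raphson Type Algorithms with Bounded Influence Function

Claude

*Autonomous unpublished manuscript*

**Abstract:** The robustified recursive Newton-Raphson algorithm is considered for a bounded monotone influence function with fixed scale, such as Huber's, and independent symmetric noise. It is shown that a bounded condition number $\kappa$ of the information matrix does not ensure strong consistency, and neither does $\kappa\to1$. The critical rate is $\kappa-1\asymp(\log r)^{-1/2}$, where $r\to\infty$ is the trace of that matrix. For Huber's function with the Newton gain, a bounded unimodal noise density and bounded regressors in two dimensions, the bound $\kappa\le1+C/\sqrt{\log r}$ guarantees consistency if and only if $C\le4$. In dimension $d\to\infty$ the critical constant is asymptotic to $4\pi/\log d$. Logarithmically growing regressors are also covered. Finally, a stable ARX system and a bounded persistently exciting input are constructed for which the estimates, started from zero, tend to infinity with probability as close to one as desired.

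**Keywords:** Recursive algorithms, robustness, parameter estimation, strong consistency, condition number, counterexamples.

## 1 Introduction

A standard way of protecting recursive least squares against outliers is to pass the prediction error through a saturating nonlinearity [1–3]. Kovačević, Kovačević and Đurović [1] derived such an algorithm as a stochastic Newton-Raphson procedure and analysed it by martingale methods. The advance they report over their earlier work [4] is that the information matrix need not have a bounded condition number. Its smallest eigenvalue only has to outgrow a power of the logarithm of its trace.

That analysis rests on a sector condition which no bounded nonlinearity satisfies. It therefore leaves open how far the condition number assumption can be relaxed for the nonlinearities used in robust estimation.

This article shows that the assumption has to be strengthened. Under a regularity condition on the averaged nonlinearity, a bound of the form $1+C/\sqrt{\log r}$ guarantees consistency for small $C$ and allows divergence for large $C$. The critical constant is found exactly for two parameters, and asymptotically for many parameters. The regressors in these counterexamples are deterministic, but have no shift structure. A separate construction gives divergence, with a bounded condition number, within the ARX model of [1].

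## 2 Problem Formulation

Consider the linear regression

$$y_i=Z_i^T\Theta+\xi_i,\qquad \Theta\in\mathbb R^d,\quad d\ge2, \tag{1}$$

where $Z_i$ is $F_{i-1}$-measurable and $\xi_i$ is $F_i$-measurable for a filtration $\{F_i\}$. The algorithm of [1] is

$$\hat\Theta_i=\hat\Theta_{i-1}+R_i^{-1}Z_i\,\psi(y_i-Z_i^T\hat\Theta_{i-1}),\qquad R_i=R_{i-1}+\alpha Z_iZ_i^T. \tag{2}$$

Here $\alpha>0$, $\hat\Theta_0$ is deterministic, and $R_0$ is a positive multiple of $I$. The function $\psi$ is fixed, so on-line scale estimation is not considered. Put

$$x_i=\hat\Theta_i-\Theta,\quad r_i=\operatorname{Tr}R_i,\quad \kappa_i=\frac{\lambda_{\max}(R_i)}{\lambda_{\min}(R_i)},\quad \phi(s)=E\,\psi(s-\xi_1).$$

The following conditions will be used.

- **C1** The $\xi_i$ are identically distributed and symmetric, and $\xi_i$ is independent of $F_{i-1}$. The function $\psi$ is odd, nondecreasing, bounded and not identically zero.
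- **C2** For some $g>0$, $|\phi(s)|\le\alpha g|s|$ for all $s$, and $\phi(s)=\alpha gs+O(s^2)$ as $s\to0$.
- **C3** $r_i\to\infty$ and $\|Z_i\|^2=O(\log^\delta r_i)$.
- **C4** $(\kappa_i-1)^2\log r_i\le L$ for all large $i$.

For Huber's function $\psi(s)=\max(-k,\min(s,k))$ and noise with a density, $\phi'(s)=P\{|\xi_1-s|<k\}$. Hence C2 holds for every bounded symmetric unimodal density, and the Newton choice $\alpha=E\psi'(\xi_1)$ gives $g=1$. The growth bound in C3 corresponds to assumption A7 of [1], and $\delta=0$ means bounded regressors.

The problem is to find the values of $L$ for which C1–C4 imply $\hat\Theta_i\to\Theta$ with probability one (w.p.1).

## 3 Review of Known Consistency Conditions

Least squares is strongly consistent if $\lambda_{\min}(R_i)\to\infty$, $\log r_i=o(\lambda_{\min}(R_i))$, and the noise has a moment of order greater than two [6]. The theorem of [1] for (2) requires $\log^kr_i=o(\lambda_{\min}(R_i))$ with $k>1+\delta$, together with its assumption A6,

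$$s\phi(s)\ge\tfrac12\alpha s^2\quad\text{for all }s. \tag{3}$$

If $\psi$ is bounded, then so is $\phi$, and (3) fails for large $s$. The verification of (3) for Huber's function in [1] replaces $\phi$ by its tangent at the origin.

Other results also impose a global restoring condition, or else change the algorithm. Filipović [5] treats Hammerstein models under a generalized strict positive real condition. Sharia [7] assumes Lyapunov-type conditions on the mean step after multiplication by the gain matrix. For the related bounded innovations that arise from binary sensors, Zhang, Zhao and Guo [8] reach the excitation level of [6] by projecting onto a known compact set. Li, Shao, Zhang and Zhao [9] avoid projection, under persistent excitation, by adding a scalar-gain estimator. None of these results decides whether (2) itself converges.

Among known counterexamples, that of [10] concerns coloured noise, and that of [11] concerns convergence in quadratic mean with an unregularized Hessian estimate. The idea of defeating a data-dependent gain by mixing rare large samples with frequent small ones appears in [12], for a scalar gain with exponential forgetting. It is used below for a matrix gain without forgetting. The comparison with a deterministic motion in logarithmic time follows the ODE approach [13].

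## 4 Convergence Analysis

Under C1 the error satisfies

$$x_i=x_{i-1}-R_i^{-1}Z_i\,\phi(Z_i^Tx_{i-1})+m_i, \tag{4}$$

where $E\{m_i|F_{i-1}\}=0$ and $\|m_i\|\le2\|R_i^{-1}Z_i\|\sup|\psi|$. The noise is controlled by a standard estimate.

**Lemma 1** *Let $\Sigma_n=\sup_{k>n}\|\sum_{l=n+1}^kr_l^{1/3}m_l\|$. Then*

$$\Big\|\sum_{l=i+1}^jm_l\Big\|\le2\Sigma_nr_i^{-1/3},\qquad j>i\ge n. \tag{5}$$

*Moreover, $\Sigma_0<\infty$ w.p.1 on $\{\sup_i\kappa_i<\infty\}$. If the regressors are deterministic and $\kappa_i\le2$ for $i\ge n$, then $P\{\Sigma_n>1/2\}\le Cr_n^{-1/3}$, where $C$ depends only on $d,\alpha,\psi$.*

*Proof.* Summation by parts gives (5). Furthermore,

$$r_i^{2/3}\|m_i\|^2\le C\kappa_i^2(r_i-r_{i-1})r_i^{-4/3},\qquad\sum_{i>n}(r_i-r_{i-1})r_i^{-4/3}\le3r_n^{-1/3}.$$

A locally square integrable martingale converges w.p.1 on the event where its conditional variances are summable [14]. This gives the second statement, and Kolmogorov's inequality gives the third. ∎

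The main results are a convergence theorem and a matching construction.

**Theorem 1** *There are positive constants $K_d^+\le d-1$, depending only on $d$, with $\limsup_{d\to\infty}K_d^+/\log^2d\le\pi^{-2}$, for which the following holds. Assume C1, C2, $0\le\delta<2$ and*

$$0<L\le\frac{8(2-\delta)}{gK_d^+}.$$

*Then, for every $\hat\Theta_0$, one has $\hat\Theta_i\to\Theta$ w.p.1 on the event where C3 and C4 hold.*

**Theorem 2** *There are constants $K_d^-\ge1$, depending only on $d$, with $\liminf_{d\to\infty}K_d^-/\log^2d\ge\pi^{-2}$, for which the following holds. Assume C1, C2, $0\le\delta\le2$ and*

$$L>\frac{8(2-\delta)}{gK_d^-}.$$

*Then, for every $\hat\Theta_0\ne\Theta$ and $\eta>0$, there are deterministic regressors satisfying C3 and C4 such that*

$$P\{\|\hat\Theta_i\|\to\infty\}\ge1-\eta.$$

*These regressors also satisfy $\lambda_{\min}(R_i)\ge i/\log^Ci$ for some $C$ and all large $i$.*

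The proofs are given in Appendices A and B. For $0\le\delta<2$, let $L^*(d,\delta)$ be the supremum of those $L$ for which C3 and C4 guarantee strong consistency from every initial estimate. Under C1 and C2 the two theorems give

$$L^*(2,\delta)=\frac{8(2-\delta)}g,\qquad L^*(d,\delta)\sim\frac{8\pi^2(2-\delta)}{g\log^2d}\quad(d\to\infty). \tag{6}$$

For $d=2$ the critical value itself guarantees consistency. The constants in the abstract correspond to $\delta=0$ and $g=1$.

The mechanism can be described informally. A large regressor changes $R_i$ in proportion to its squared norm. Owing to saturation, it moves the estimate only in proportion to its norm. Large regressors can therefore shape $R_i$ while hardly correcting the error. Small regressors act in the linear zone of $\phi$. If they are almost orthogonal to the error, the anisotropy of $R_i$ can turn their corrections outwards, at a relative rate of order $(\kappa_i-1)^2$ per unit of $\log r_i$.

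**Remark 1** *The regressors of Theorem 2 satisfy $\lambda_{\min}(R_i)\sim r_i/d$. They thus fulfil the excitation assumption A8 of [1] with every exponent, and also the excitation condition of [6].*

**Remark 2** *The proof of Theorem 1 allows any positive definite $R_0$, so it may be applied after a fixed linear change of coordinates. Hence, for $\delta<2$, C4 may be replaced by $R_i/r_i=R_*+o(\log^{-1/2}r_i)$, with $R_*$ deterministic and positive definite. By Theorem 2, $o$ cannot be replaced by $O$.*

## 5 Examples in Linear Dynamic System Identification

Consider now the ARX system

$$A(q^{-1})y_i=B(q^{-1})u_i+\xi_i,\qquad A=1+\sum_{k=1}^na_kq^{-k},\quad B=\sum_{k=1}^mb_kq^{-k}, \tag{7}$$

with $y_i=0$ for $i\le0$ and $u_i=0$ for $i<0$. It has the form (1) with $d=n+m$ and $Z_i=[-y_{i-1},\dots,-y_{i-n},u_{i-1},\dots,u_{i-m}]^T$. Let $\hat A,\hat B$ be the polynomials formed from $\hat\Theta_0$.

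**Theorem 3** *Assume C1, $E\xi_1^2<\infty$ and $d\ge3$. Let $z^nA(z^{-1})$ have all its zeros inside the unit circle and be coprime with $z^mB(z^{-1})$. Suppose that $\hat\Theta_0\ne\Theta$ and that $1+q^{-2}$ divides $\hat BA-\hat AB$. Then, for every $\alpha>0$ and $\eta>0$, there is a bounded deterministic input such that*

$$0<\liminf_{i\to\infty}\frac{\lambda_{\min}(R_i)}i\le\limsup_{i\to\infty}\frac{\lambda_{\max}(R_i)}i<\infty\quad\text{w.p.1}, \tag{8}$$

*while $\|\hat\Theta_i\|\asymp\log i$ with probability at least $1-\eta$.*

The proof is given in Appendix C. For example, the theorem applies to

$$y_i=\tfrac12y_{i-3}+u_{i-1}+u_{i-3}+\xi_i,\qquad n=m=3,$$

with the customary initial guess $\hat\Theta_0=0$. Take Huber's function and noise uniform on $[-1,1]$. The regressors are then bounded, and all the stability, noise, growth and excitation assumptions of [1] hold. Thus the convergence theorem of [1] does not extend to Huber's function for any $\alpha$, even if a bounded condition number is added to its hypotheses.

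## 6 Conclusion

For bounded influence functions satisfying C1 and C2, the critical rate at which the condition number must approach one has been determined. The critical constant (6) is exact for $d=2$ and asymptotically exact for large $d$. Divergence has also been established for stable ARX systems with bounded persistently exciting inputs and suitable initial estimates. The exact constant for fixed $d\ge3$ remains open, as does the threshold among regressors with the ARX structure.

## Appendix

Auxiliary symbols are local to each appendix. Matrix norms are operator norms.

## A Proof of Theorem 1

The dependence on dimension comes from the following lemma.

**Lemma 2** *Let $D_d$ be the supremum of $|f'(0)|$ over functions holomorphic in $|\operatorname{Im}\zeta|<\pi/2$ that satisfy*

$$|f(\zeta)|\le\frac{\sqrt{2d}\,e^{|\operatorname{Re}\zeta|}}{\cos\operatorname{Im}\zeta},\qquad|f(s)|\le(1+1/d)e^{2|s|}\quad(s\in\mathbb R). \tag{9}$$

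*Then $\limsup_{d\to\infty}D_d/\log d\le1/\pi$.*

*Proof.* Fix $0<y<\pi/2$, put $N=(\log d)/(2y)$, and let $f_d$ satisfy (9). The function $e^{-\zeta^2}f_d(\zeta)$ is bounded by $2e$ on the real axis, and by $C_y\sqrt d$ on $|\operatorname{Im}\zeta|\le y$. By the three lines theorem it is bounded on this strip by $C_y'e^{N|\operatorname{Im}\zeta|}$.

Hence the functions $e^{-\zeta^2/N^2}f_d(\zeta/N)$ form a normal family as $d\to\infty$. Every limit $F$ is entire, of exponential type at most one, and bounded by one on the real axis. Bernstein's inequality [15] states that such a function has $|F'(0)|\le1$. Thus $\limsup D_d/N\le1$. Now let $y\to\pi/2$. ∎

Set $K_d^+=\min\{d-1,(D_d+1)^2\}$. Fix a sample path on which C3 and C4 hold and $\Sigma_0<\infty$. Constants below may depend on the path and on $d$, but not on $k$, which is taken large.

**Division into blocks.** Define

$$\rho_i=\frac{\lambda_{\max}(R_i)+\lambda_{\min}(R_i)}2,\quad S_i=\frac{R_i}{\rho_i},\quad w_i=\sqrt{\frac\alpha{\rho_i}}Z_i,\quad h_i=1-\frac{\rho_{i-1}}{\rho_i}.$$

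Then $\rho_i\le r_i\le2d\rho_i$ and $0\le h_i\le\|w_i\|^2$. Let $n_k$ be the first index with $\rho_i\ge e^k$. All sums over $i$ below run over the block $n_k<i\le n_{k+1}$. By C3, $\|w_i\|^2=O(e^{-k/2})$ for $i\ge n_k$, so that $\sum h_i=1+O(e^{-k/2})$.

Put $b=\frac12\sqrt{L/k}$ and $X_i=(S_i-I)/b$. Since $\|S_i-I\|=(\kappa_i-1)/(\kappa_i+1)$, C4 gives $\|X_i\|\le1$ for $i\ge n_k$. From (2),

$$b(X_i-X_{i-1})=w_iw_i^T-h_iS_{i-1}. \tag{10}$$

Taking traces and summing gives $\sum\|w_i\|^2=d+O(b)$.

**Removal of the noise.** Write $\phi(Z_i^Tx_{i-1})=\alpha\gamma_iZ_i^Tx_{i-1}$, with $\gamma_i=g$ if the argument vanishes. By C2 and the monotonicity of $\phi$,

$$\frac{c}{1+|Z_i^Tx_{i-1}|}\le\gamma_i\le g$$

for some $c>0$. Let $E_k=\|x_{n_k}\|$, and define within the block

$$v_i=(I-\gamma_iS_i^{-1}w_iw_i^T)v_{i-1},\qquad v_{n_k}=x_{n_k}.$$

Relations (4), (5) and the discrete Gronwall inequality give $\|v_i\|=O(E_k)$ and $\|x_i-v_i\|=O(e^{-k/3})$. Consequently

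$$\gamma_i\ge\gamma_*:=\frac{c'}{1+k^{\delta/2}E_k}.$$

Suppose that $E_k>0$, since otherwise (14) below is immediate. The unit vectors $\nu_i=v_{i-1}/\|v_{i-1}\|$ then have total variation $O(1)$ over the block. Put

$$c_i=w_i^T\nu_i,\qquad t_i=\nu_i^TX_{i-1}(w_i-c_i\nu_i).$$

**The basic estimate.** We claim that

$$\sum c_i^2=1+O(b),\qquad\sum t_i^2\le K_d^++O(b). \tag{11}$$

Let $J_i(\zeta)=(I\cosh\zeta-X_i\sinh\zeta)^{-1}$. For real $|\lambda|\le1$, the number $\cosh\zeta-\lambda\sinh\zeta$ is a convex combination of $e^\zeta$ and $e^{-\zeta}$. Taking real parts gives

$$\|J_i(\zeta)\|\le e^{|\operatorname{Re}\zeta|}/\cos\operatorname{Im}\zeta,\qquad|\operatorname{Im}\zeta|<\pi/2.$$

Let $G(\zeta)$ be the vector with components $w_i^TJ_{i-1}(\zeta)\nu_i$, indexed by the block. For real $\zeta=s$ in a bounded interval, $J_i-J_{i-1}=O(\|w_i\|^2/b)=O(b)$ and

$$X_iJ_i-X_{i-1}J_{i-1}=(\cosh s)\,J_i(X_i-X_{i-1})J_{i-1}.$$

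Together with (10), this yields

$$\frac b{\cosh s}\nu_i^T(X_iJ_i-X_{i-1}J_{i-1})\nu_i=G_i(s)^2-h_i\|J_{i-1}\nu_i\|^2+O(b\|w_i\|^2).$$

The sum of the left sides is $O(b)$, by summation by parts. Therefore, uniformly for bounded $s$,

$$\|G(s)\|^2=\sum h_i\|J_{i-1}(s)\nu_i\|^2+O(b)\le e^{2|s|}+O(b). \tag{12}$$

The equality at $s=0$ is the first part of (11). It also gives

$$\sum t_i^2\le\sum(\|w_i\|^2-c_i^2)=d-1+O(b).$$

For large $k$, $\|G\|$ satisfies both bounds in (9). The first follows from $\sum\|w_i\|^2\le2d$. The second follows from the first if $e^{|s|}\ge\sqrt{2d}$, and from (12) otherwise. Taking scalar products with unit vectors shows that $\|G'(0)\|\le D_d$. Since $t_i=G_i'(0)-c_i\nu_i^TX_{i-1}\nu_i$, one obtains $(\sum t_i^2)^{1/2}\le D_d+1+O(b)$. This proves (11).

**Change of the error over a block.** Let $\omega_i=\nu_i^TS_i^{-1}\nu_i=1+O(b)$. Because $S_i^{-1}=I-bX_{i-1}+O(b^2)$,

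$$\nu_i^TS_i^{-1}w_i=\omega_i(c_i-b\tilde t_i),\qquad\tilde t_i=t_i+O(b\|w_i\|).$$

It follows that

$$\begin{aligned}\log\frac{\|v_i\|}{\|v_{i-1}\|}&\le-\gamma_i\omega_ic_i(c_i-b\tilde t_i)+O(\|w_i\|^4)\\&=\gamma_i\omega_i\Big[\frac{b^2\tilde t_i^2}4-\Big(c_i-\frac{b\tilde t_i}2\Big)^2\Big]+O(\|w_i\|^4).\end{aligned} \tag{13}$$

By hypothesis, $gb^2K_d^+/4\le p/k$ with $p=1-\delta/2$. Summing (13) and using (11) gives

$$E_{k+1}\le E_k\exp\Big(\frac pk+\frac C{k^{3/2}}-\frac{\gamma_*}2\Big)+O(e^{-k/3}). \tag{14}$$

Put $V_k=E_k\exp\big(-\sum_{j<k}(p/j+Cj^{-3/2})\big)$. Then $k^{\delta/2}E_k\asymp kV_k$, and (14) implies, for some $\beta\in(0,1)$,

$$V_{k+1}\le V_k-\beta\min(V_k,1/k)+O(e^{-k/3}).$$

Since $\sum1/k=\infty$, one has $V_k\le1/k$ for arbitrarily large $k$. For such $k$,

$$V_{k+1}\le(1-\beta)V_k+O(e^{-k/3})\le\frac1{k+1}.$$

This inequality then persists, so $V_k$ and $E_k$ tend to zero geometrically. As $\|x_i\|=O(E_k+e^{-k/3})$ within the block, the proof is complete. ∎

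## B Proof of Theorem 2

Call a real quadruple $(X,\Omega,a,\mathbf e)$ *admissible* if $X$ is symmetric, $\Omega$ is skew-symmetric, and

$$\|X\|\le1,\quad\|\mathbf e\|=1,\quad\Omega\mathbf e=0,\quad a^T\mathbf e=0,\quad M:=I+\Omega X-X\Omega\succeq aa^T.$$

Let $K_d^-$ be the supremum of $\ell^2$ over admissible quadruples, where $\ell=a^TX\mathbf e$. It is finite, since $\|a\|^2\le\operatorname{Tr}M=d$.

**Lemma 3** *$K_d^-\ge1$, and $\liminf_{d\to\infty}K_d^-/\log^2d\ge\pi^{-2}$.*

*Proof.* For the first statement take orthonormal $a,\mathbf e$, with $\Omega=0$ and $X=a\mathbf e^T+\mathbf ea^T$.

For the second, let $X$ be diagonal, with entries the zeros $\lambda_j=\cos\theta_j$, $\theta_j=(2j-1)\pi/(2d)$, of the Chebyshev polynomial $T_d$. Let $\mathbf e=d^{-1/2}[1,\dots,1]^T$ and $u(y)=(yI-X)^{-1}\mathbf e$. The map $a\mapsto T_d\,a^Tu$ is a bijection from $\mathbb R^d$ onto the real polynomials of degree less than $d$.

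Suppose that

$$|a^Tu(y)|\le\|u(y)\|\quad\text{for all real }y\notin\{\lambda_j\}. \tag{15}$$

Then $T_d^2\,(\|u\|^2-(a^Tu)^2)$ is a nonnegative polynomial of degree at most $2d-2$. It is therefore a sum of two squares of real polynomials of degree less than $d$. Thus $\|u\|^2=u^TMu$ for a symmetric matrix $M\succeq aa^T$. Comparing double and simple poles gives

$$M_{jj}=1,\qquad\sum_{k\ne j}\frac{M_{jk}}{\lambda_k-\lambda_j}=0.$$

The skew-symmetric matrix with off-diagonal entries $\Omega_{jk}=M_{jk}/(\lambda_k-\lambda_j)$ then satisfies $\Omega\mathbf e=0$ and $M=I+\Omega X-X\Omega$. It remains to find $a\perp\mathbf e$ that satisfies (15) and has large $\ell$.

Fix $\sigma\in(0,1)$, put $N=\sigma\pi^{-1}\log d$, and let

$$\Phi(w)=2\sigma w(1-w^2)\sin\big(2N\operatorname{artanh}(\sigma w)\big)=\sum_{k\ge2}c_kw^k.$$

Since $|\operatorname{Im}\operatorname{artanh}|<\pi/4$ in the unit disc, $\Phi=O(d^{\sigma/2})$ in $|w|<1/\sigma$. Cauchy's estimates give $\sum|c_k|=O(d^{\sigma/2})=o(\sqrt d)$. Define $a$ by

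$$a^Tu(y)=\sum_{k=2}^dc_k\frac{T_{d-k}(y)}{T_d(y)}.$$

For $d\ge3$, expansion at infinity gives $a^T\mathbf e=0$ and $\ell=c_2/4=\sigma^3\pi^{-1}\log d$. For large $d$, (15) is checked in three ranges. When $|y|>1$, write $y=(w+1/w)/2$ with $0<|w|<1$.

(i) Let $y=\cos\theta$, and choose $j$ with $|\theta-\theta_j|\le\pi/(2d)$. Then $|T_d(y)|=|\sin d(\theta-\theta_j)|\ge(2d/\pi)|y-\lambda_j|$. Hence $|T_d|\,\|u\|\ge2\sqrt d/\pi$, whereas $|T_d\,a^Tu|\le\sum|c_k|$.

(ii) Let $|w|\ge1-d^{-1/2}$. Then $y$ is within $2/d$ of some $\lambda_j$, so $\|u\|\ge\sqrt d/2$. Also $|T_{d-k}(y)|\le|T_d(y)|$, so $|a^Tu|\le\sum|c_k|$.

(iii) Let $|w|<1-d^{-1/2}$. The identity $T_{d-k}/T_d=(w^k+w^{2d-k})/(1+w^{2d})$ gives, uniformly,

$$|a^Tu|\le|\Phi(w)|+|w|^d\sum|c_k|\le\frac{\sigma+o(1)}{|y|}.$$

On the other hand, $\|u\|\ge1/|y|$ by Jensen's inequality, because $\sum\lambda_j=0$.

Letting $\sigma\to1$ proves the lemma. ∎

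**A rotating information matrix.** Choose an admissible quadruple and $0<L'<L$ such that

$$p:=gL'\ell^2/16>1-\delta/2.$$

After replacing $(\Omega,a)$ by $(\beta\Omega,\sqrt\beta a)$, with $\beta<1$ close to one, we may also assume that $M-aa^T\succeq2\sigma I$ for some $\sigma>0$. Below, $\tau\ge\tau_0$, where $\tau_0$ is large. Implied constants do not depend on $\tau_0$ unless this is stated. Define

$$b=\tfrac12\sqrt{L'/\tau},\qquad S=I+bX,\qquad\Pi=I-\mathbf e\mathbf e^T,\qquad v=a+\tfrac12b\ell\,\mathbf e,$$

$$W=vv^T+\sigma\Pi,\qquad H=gS^{-1}W,\qquad f=\Pi H\mathbf e,\qquad\Lambda=\Omega/b+\mathbf ef^T-f\mathbf e^T.$$

Here $W\mathbf e=\frac12b\ell v$, $\mathbf e^TS^{-1}v=-\frac12b\ell+O(b^2)$, $f=O(b)$ and $\Lambda\mathbf e=-f$. It follows that, for $Y\perp\mathbf e$,

$$\begin{aligned}(H+\Lambda)\mathbf e&=\big(-p/\tau+O(\tau^{-3/2})\big)\mathbf e,\\ \mathbf e^T(H+\Lambda)Y&=O(\tau^{-1/2}\|Y\|),\\ Y^T(H+\Lambda)Y&\ge(g\sigma-O(b))\|Y\|^2.\end{aligned} \tag{16}$$

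Let the orthogonal matrix $Q(\tau)$ solve $Q'=Q\Lambda$, with $Q(\tau_0)\mathbf e=x_0/\|x_0\|$. The target information matrix is $\mathcal R(\tau)=e^\tau QSQ^T$. Its derivative is

$$\mathcal R'=e^\tau Q(S+S'+\Lambda S-S\Lambda)Q^T=e^\tau Q(M+O(b))Q^T. \tag{17}$$

**The regressors.** Take $Z_1,\dots,Z_d$ orthogonal and such that $R_d=\mathcal R(\tau_0)$. Since $R_0$ is a multiple of $I$, these steps move the estimate by $O(e^{-\tau_0/2})$.

Put $\tau_{j+1}=\tau_j+h_j$, where $h_j=\tau_0^4\tau_j^\delta e^{-\tau_j}$, so that $\tau_j\to\infty$. A subscript $j$ denotes evaluation at $\tau_j$. Round $j$ carries $R_i$ from $\mathcal R(\tau_j)$ to $\mathcal R(\tau_{j+1})$. By (17) and $\Lambda=O(\sqrt\tau)$, the required increment is

$$\tau_0^4\tau_j^\delta\,Q_jW_jQ_j^T+\tau_0^4\tau_j^\delta\,Q_j\big(M-aa^T-\sigma\Pi+O(b_j)\big)Q_j^T.$$

Both terms are positive semidefinite, so each is a sum of $d$ matrices of the form $\alpha ZZ^T$.

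- The $d$ vectors of the second term are used as they are. These *large* regressors have norm $O(\tau_0^2\tau_j^{\delta/2})$.
- Each vector $Z$ of the first term is replaced by $N_j=\lceil\tau_j^{2p+12}\rceil$ copies of $Z/\sqrt{N_j}$. These *small* regressors have norm $O(\tau_j^{-p-3})$.

Throughout round $j$ one has $R_i=e^{\tau_j}Q_j(S_j+O(h_j))Q_j^T$. Hence $\kappa_i-1\le2b_j(1+O(b_j))$ and $\log r_i=\tau_j+O(1)$. This gives C4 for all $i\ge d$, and also C3, with a constant depending on $\tau_0$. Each round adds at least one to $r_i$. Therefore $i=O(r_i\log^{2p+12}r_i)$, which gives the stated bound on $\lambda_{\min}(R_i)$.

**The error over one round.** By Lemma 1, $\Sigma_d\le1/2$ with probability at least $1-\eta$ if $\tau_0$ is large. We work on this event. For $i\ge d$, the vectors $\bar x_i=x_i+\sum_{l>i}m_l$ satisfy

$$\|\bar x_i-x_i\|\le r_i^{-1/3},\qquad\bar x_{i+1}=\bar x_i-R_{i+1}^{-1}Z_{i+1}\phi(Z_{i+1}^Tx_i).$$

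Let $Q_j\chi_j$ be the value of $\bar x$ at the start of round $j$, and suppose that $\|\chi_j\|\le\tau_j^{p+1}$. The sum of $\|R_i^{-1}\|\|Z_i\|^2$ over the round is $O(h_j)$. By C2 and Gronwall's inequality, $x_i=Q_j\chi_j+O(e^{-\tau_j/3})$ during the round.

For the small regressors, $Z_i^Tx_{i-1}=O(\tau_j^{-2})$. By C2 their total contribution to $\bar x$ is

$$-h_jQ_jH_j\chi_j+h_jO\big(\tau_j^{-2}\|\chi_j\|+e^{-\tau_j/3}\big).$$

Since $\phi$ is bounded, the large regressors contribute only

$$O(e^{-\tau_j}\tau_0^2\tau_j^{\delta/2})=O(h_j\tau_0^{-2}\tau_j^{-\delta/2}).$$

Finally, $Q_{j+1}^TQ_j=I-h_j\Lambda_j+O(\tau_jh_j^2)$. Combining these facts gives

$$\chi_{j+1}=\chi_j-h_j(H_j+\Lambda_j)\chi_j+h_jO\big(\tau_j^{-2}\|\chi_j\|+\tau_0^{-2}\tau_j^{-\delta/2}\big). \tag{18}$$

**An invariant cone.** Write $\chi_j=P_j\mathbf e+Y_j$ with $Y_j\perp\mathbf e$, and fix $p'\in(1-\delta/2,p)$. We show by induction that, if $\varepsilon$ is small and then $\tau_0$ is large,

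$$\|Y_j\|\le\varepsilon\tau_j^{-1/2}P_j,\qquad\tfrac12(\tau_j/\tau_0)^{p'}\le P_j/\|x_0\|\le2(\tau_j/\tau_0)^{p+1}. \tag{19}$$

This holds for $j=0$, because $\chi_0=\|x_0\|\mathbf e+O(e^{-\tau_0/3})$. If it holds for $j$, then $\|\chi_j\|\le\tau_j^{p+1}$, so (18) applies. Since $p'>1-\delta/2$, the remainder in (18) is $O(h_jP_j/(\tau_0\tau_j))$. By (16), with constants independent of $\varepsilon\le1$,

$$\frac{P_{j+1}}{P_j}=1+\frac{h_j}{\tau_j}\big(p+O(\varepsilon+\tau_0^{-1/2})\big),$$

$$\|Y_{j+1}\|\le(1-\tfrac12g\sigma h_j)\|Y_j\|+O(h_jP_j/\tau_j).$$

The first relation places $P_{j+1}/P_j$ between $(\tau_{j+1}/\tau_j)^{p'}$ and $(\tau_{j+1}/\tau_j)^{p+1}$. The second gives

$$\|Y_{j+1}\|\le(1-\tfrac14g\sigma h_j)\,\varepsilon\tau_j^{-1/2}P_j\le\varepsilon\tau_{j+1}^{-1/2}P_{j+1}.$$

This proves (19). Hence $P_j\to\infty$, and so $\|x_i\|\to\infty$. ∎

## C Proof of Theorem 3

**Change of coordinates.** The input will be $u=U\,A(q^{-1})w$. Here $U$ is a large constant and $w$ is a bounded sequence with $w_0=1$ and $w_i=0$ for $i<0$. Then $y=UBw+A^{-1}\xi$, and the noise-free part of $Z_i$ is $U\mathcal SW_i$, where $W_i=[w_{i-1},\dots,w_{i-d}]^T$.

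The matrix $\mathcal S^T$ maps a parameter error $(\tilde A,\tilde B)$ to the coefficient vector of $\tilde BA-\tilde AB$. It is invertible by coprimeness. Put

$$z_i=(U\mathcal S)^{-1}Z_i=W_i+\zeta_i/U,\quad\theta_i=U\mathcal S^Tx_i,\quad\bar R_i=(U\mathcal S)^{-1}R_i(U\mathcal S)^{-T}.$$

The process $\zeta$ is the output of a stable filter driven by $\xi$, and does not depend on $U$ or $w$. The algorithm becomes

$$\theta_i=\theta_{i-1}-\bar R_i^{-1}z_i\,\psi(z_i^T\theta_{i-1}-\xi_i),\qquad\theta_0=U\vartheta, \tag{20}$$

where $\vartheta\ne0$ is the coefficient vector of $\vartheta(q^{-1})=\hat BA-\hat AB$. By assumption, this filter annihilates the sinusoids of frequency $\pi/2$.

**Probing signals.** Choose an odd $l$ such that the filter does not vanish at frequency $\pi/(2l)$. There is then a sinusoid $w'$ with

$$\vartheta(q^{-1})w_i'=\sin\frac{\pi(i+1/2)}{2l}.$$

The right side never vanishes. Its sign $\epsilon_i$ has period $4l$, and $\sum_{i=0}^{4l-1}\epsilon_i\mathrm j^i=4/(1-\mathrm j)\ne0$, where $\mathrm j^2=-1$. Therefore, as $s$ ranges over the sinusoids of frequency $\pi/2$, the period mean of $\epsilon_i[s_{i-1},\dots,s_{i-d}]^T$ ranges over the whole plane $\mathcal N\subset\mathbb R^d$ of sampled sinusoids of that frequency.

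Let $T$ range over the symmetric Toeplitz $d\times d$ matrices whose symbol, a trigonometric polynomial of degree less than $d$, has values in $[2/3,3/2]$. We claim that the vectors $T^{-1}v$, $v\in\mathcal N$, span $\mathbb R^d$.

Indeed, let $p$ be orthogonal to all of them. Differentiation at $T=I$ gives $p^TEv=0$ for every symmetric Toeplitz $E$. Number the coordinates symmetrically about zero and take $E_{kk'}=\cos((k-k')\omega)$. Then, for all $\omega$,

$$\Big(\sum p_k\cos k\omega\Big)\Big(\sum v_k\cos k\omega\Big)+\Big(\sum p_k\sin k\omega\Big)\Big(\sum v_k\sin k\omega\Big)=0.$$

The choices $v_k=\cos(k\pi/2)$ and $v_k=\sin(k\pi/2)$ show that the even and odd parts of $p$ vanish. This proves the claim.

Choose pairs $(T_j,v_j)$, $1\le j\le2d$, such that the vectors $T_j^{-1}v_j$ form a basis together with its negatives. Let $s^{(j)}$ be the sinusoid corresponding to $v_j$. The $j$-th *probe* is $s^{(j)}+\varepsilon w'$, and for it the period mean of $\epsilon_iW_i$ is $h_j=v_j+O(\varepsilon)$. Fix $\varepsilon>0$ so small that the origin remains interior to the convex hull of the $T_j^{-1}h_j$. Then

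$$\sum_jc_jT_j^{-1}h_j=-\vartheta \tag{21}$$

for some $c_j\ge0$. Discard the indices with $c_j=0$. By periodicity there is $0<\varrho<\|\vartheta\|$ such that, along every probe,

$$\epsilon_iW_i^T\vartheta'\ge\varrho\quad\text{whenever }\|\vartheta'-\vartheta\|\le\varrho. \tag{22}$$

**Bursts and switching.** By the Fejér-Riesz theorem [16], a nonnegative even trigonometric polynomial is the squared modulus, on the unit circle, of a real polynomial of the same degree. Hence $T_j$ is the autocorrelation matrix of a real sequence of length $d$.

Let $P$ be a large multiple of $4l$. At every multiple of $P$, add this sequence, multiplied by $P^{3/4}$, to the $j$-th probe, and call it a *burst*. The resulting periodic signal has two properties as $P\to\infty$:

- The period mean of $W_iW_i^T$ is $\sqrt P\,(T_j+o(1))$.
- The indices affected by bursts contribute $O(P^{-1/4})$ to the period mean of $\|W_i\|$.

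Starting at time one, let $w$ run cyclically through these signals. The $j$-th signal, started at time $t$, is used on $[t,te^{Dc_j})$, where $D$ is a constant chosen below. Call $i$ *regular* if $W_i$ is affected neither by a burst nor by a switch. Put

$$G_i=\frac1{i\sqrt P}\sum_{k\le i}W_kW_k^T.$$

In deriving (23), $o(1)$ refers to letting first the time and then $P$ tend to infinity, with $D$ fixed. There are $O(\log i)$ switches up to time $i$. Hence $G_i$ differs by $o(1)$ from the time average of the matrices $T_j$ used so far. That average has spectrum in $[2/3,3/2]$, and equals $T_j+O(t/i)$ in a phase of type $j$ started at $t$.

Let $\chi_i\in[-1,1]$ be any numbers equal to $\epsilon_i$ at regular indices. The period mean of $\|W_i\|$ is bounded uniformly in $P$, so

$$\sum_{\text{phase}}\frac1iG_i^{-1}W_i\chi_i=Dc_jT_j^{-1}h_j+O(1)+o(1),$$

where $O(1)$ is independent of $D$ and $P$. By (21), one can fix $D$, then $P$, and then the start $i_0$ of a cycle, so that $\frac12I\preceq G_i\preceq2I$ for $i\ge i_0$ and

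$$\Big\|\sum_{\text{cycle}}\frac1iG_i^{-1}W_i\chi_i+D\vartheta\Big\|\le\frac{D\varrho}4 \tag{23}$$

for every cycle from $i_0$ on and all such $\chi_i$. The sequence $w$ is now fixed. The constants below do not depend on $U$ or on the cycle.

**Effect of the noise.** Stability gives $\sum_{k\le i}\|\zeta_k\|^2\le C\sum_{k\le i}\xi_k^2$. By the strong law of large numbers,

$$\limsup_{i\to\infty}\Big\|\frac{\bar R_i}{\alpha i\sqrt P}-G_i\Big\|\le\frac{C'}U\quad\text{w.p.1},$$

with $C'$ deterministic. This proves (8) for large $U$.

The strong law also gives a constant $C_\eta$ such that, with probability at least $1-\eta$,

$$\sum_{k\le i}(\|\zeta_k\|^2+\xi_k^2)\le C_\eta i\quad\text{for all }i. \tag{24}$$

We work on this event. There $\bar R_i=\alpha i\sqrt P\,(G_i+O(1/U))$ uniformly in $i$. The ratio of the endpoints of a cycle is constant, so the steps of (20) in any cycle from $i_0$ on have total length $O(1)$.

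The steps before $i_0$ are also $O(1)$. To see this, note that $W_1,\dots,W_d$ are linearly independent. For $i\le d$ and large $U$, there is thus a unit vector $\nu$, orthogonal to $z_1,\dots,z_{i-1}$, with $|\nu^Tz_i|\ge c>0$. Hence

$$z_i^T\bar R_{i-1}^{-1}z_i\ge\frac{(\nu^Tz_i)^2}{\nu^T\bar R_0\nu}\ge c'U^2.$$

As $\|\bar R_{i-1}^{-1}\|=O(U^2)$, it follows that

$$\|\bar R_i^{-1}z_i\|=\frac{\|\bar R_{i-1}^{-1}z_i\|}{1+\alpha z_i^T\bar R_{i-1}^{-1}z_i}=O(1).$$

For $d<i\le i_0$ the same bound holds because $\bar R_i\succeq\bar R_d\succeq c''I$.

**Divergence.** Put $\lambda=D\psi(\infty)/(\alpha\sqrt P)>0$ and $V_k=U+k\lambda$. Number the cycles from $i_0$ by $k=0,1,\dots$. We claim that, for large $U$, at the start of cycle $k$,

$$\|\theta-V_k\vartheta\|\le V_k\varrho/2. \tag{25}$$

The case $k=0$ follows from the bound on the initial steps. If (25) holds for $k$, then $\|\theta_i-V_k\vartheta\|\le V_k\varrho$ throughout that cycle.

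By (24), the indices of the cycle with $\|\zeta_i\|+|\xi_i|>\sqrt U$ contribute $O(1/U)$ to $\sum1/i$. At all other regular indices, (22) gives

$$\epsilon_i(z_i^T\theta_{i-1}-\xi_i)\ge V_k\varrho-O(V_k/\sqrt U)-\sqrt U\ge U\varrho/2.$$

At these indices the value of $\psi$ in (20) therefore tends to $\epsilon_i\psi(\infty)$, uniformly, as $U\to\infty$.

At irregular indices, take $\chi_i$ to be the value of $\psi$ in (20) divided by $\psi(\infty)$. The displacement over the cycle is then

$$-\frac{\psi(\infty)}{\alpha\sqrt P}\sum_{\text{cycle}}\frac1iG_i^{-1}W_i\chi_i,$$

up to an error that tends to zero as $U\to\infty$, uniformly in $k$. By (23), for large $U$ the displacement lies within $\lambda\varrho/2$ of $\lambda\vartheta$. This proves (25) for $k+1$.

In cycle $k$ one has $\log i\asymp k$. Since $\varrho<\|\vartheta\|$, (25) gives $\|\hat\Theta_i\|\asymp\log i$. ∎
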